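\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dB}{\overleftarrow{d}B}

\begin{document}
\begin{frontmatter}

\title{The missing multiplier in the singular control of backward doubly stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the singular control of a scalar backward doubly stochastic differential equation (BDSDE) with jumps. The control is an increasing process adapted to the $\sigma$-fields $\F_t$ of the equation, which do not form a filtration. For such controls the usual pointwise maximum principle fails. We prove that it holds after subtracting a multiplier $\E[\eta|\F_t]$, where $\eta\in L^{4/3}$ and $\E[\eta|\F_T]=0$, and that the corrected condition is sufficient under convexity. Besides standard Lipschitz, differentiability and square integrability conditions, we assume that the gain and the unit cost of the control do not depend on the state, that the gain has a bounded time derivative, and that the unit cost has a square integrable drift. The exponent $4/3$ cannot be increased, even for a linear-quadratic problem. The same construction gives dual attainment for optimal stopping with respect to $\F_t$: for a cost with drift in $L^r$, $1<r\le\infty$, and terminal datum in $L^{r\wedge2}$, the dual problem has a solution in $L^{2r/(r+1)}$. This exponent is sharp for every $r$.
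\end{abstract}

\end{frontmatter}

\section{Introduction}

The maximum principle for singular stochastic control says that the marginal cost of intervening is always nonnegative, and that an optimal control acts only when this cost vanishes. It goes back to Cadenillas and Haussmann \cite{CH}. Bahlali and Mezerdi \cite{BM} treated general controlled diffusions, {\O}ksendal and Sulem \cite{OS} treated It\^o--L\'evy processes, and recently Hu et al.\ \cite{HLT} treated infinite-dimensional systems. In all these works the information is a filtration. The BDSDEs of Pardoux and Peng \cite{PP} use instead the $\sigma$-fields
$$\F_t=\F_t^W\vee\F_t^N\vee\F^B_{t,T},$$
generated by the past of a Brownian motion $W$ and of a Poisson measure $N$, and by the future increments of another Brownian motion $B$. Han et al.\ \cite{HPW} obtained a maximum principle for regular controls of BDSDEs. Boufoussi et al.\ \cite{BVM} added to the equation an increasing process $A$ such that $A(t)$ is $\F_t$-measurable. Wu \cite{Wu} allowed $A$ to jump and proposed to use it as a control.

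We consider Wu's problem, which is to minimize
\begin{equation}\label{cost}
\mathcal J(A)=\E\left[\int_0^TF(t,Y(t))dt+G(Y(0))+\int_0^TH(t)dA(t)\right],
\end{equation}
where $\Lambda=(Y,Z,J)$ solves
\begin{align}\label{state}
Y(t)={}&\xi+\int_t^Tf(s,\Lambda(s))ds+\int_t^Tg(s,\Lambda(s))\dB(s)+\int_{(t,T]}h(s)dA(s)\notag\\
&-\int_t^TZ(s)dW(s)-\int_t^T\int_{\mathcal E}J(s,e)\tilde N(ds,de).
\end{align}
Our question is what optimality means within the class of increasing processes adapted to $\F_t$.

This class is more rigid than it looks. The timing of the interventions may depend on both noises, but their total $A(T)$ cannot depend on $B$. In particular, a control consisting of one jump at a fixed time $t$ is adapted only if the size of the jump does not depend on $B$. The necessary conditions in \cite{Wu} are derived under an assumption, (A6.1) there, that admits every bounded $\F_t$-measurable jump size. They therefore concern a larger class of controls, and they fail for the adapted class. For example, take $f=g=F=G=0$ and $H(t)=1+B^1(T)-B^1(t)$. Formula \eqref{ibp} below gives $\mathcal J(A)=\E[A(T)]$. Thus $A=0$ is the only optimal control, although the marginal cost $H(t)$ is negative with positive probability for each $t<T$.

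Let $p$ be the adjoint process of an optimal control $A^*$. Under assumptions (A5.1)--(A5.3) below, we prove that there is $\eta\in L^{4/3}$ with $\E[\eta|\F_T]=0$ such that
\begin{equation}\label{intro}
H(t)+h(t)p(t)\ge\E[\eta|\F_t],\quad\mbox{with equality $dA^*$-almost everywhere.}
\end{equation}
The condition is sufficient when the Hamiltonian and $G$ are convex. If $B$ is absent, then $\eta=0$ and \eqref{intro} is the classical principle. Although the data are square integrable, it can happen that no multiplier has a moment of order above $4/3$.

The underlying problem is one of optimal stopping. A random time $\tau$ with $\{\tau\le t\}\in\F_t$ for all $t$ defines a stopping point $(\tau,T-\tau)$ of a two-parameter filtration. Stopping points were studied by Krengel and Sucheston \cite{KS}, Mandelbaum and Vanderbei \cite{MV} and Walsh \cite{Wa}. Existence of optimal ones was investigated by Millet \cite{Mi} and Nualart \cite{Nu}. On finite probability spaces, Dalang et al.\ \cite{DTW} described randomized stopping points by a polyhedron, so that linear programming duality applies. For a one-parameter filtration, dual solutions are well understood; see Davis and Karatzas \cite{DK}, Rogers \cite{Ro} and Pennanen and Perkki\"o \cite{PePe}, and Bank and de Feo \cite{BF} for singular control. The standard dual solution is the martingale part of the Snell envelope, and it involves no loss of integrability in $L^r$, $1<r<\infty$. That construction is not available for $\F_t$. We know of no earlier result on the existence or the integrability of dual solutions for these $\sigma$-fields in continuous time.

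Our construction transports the negative part of the drift forward in time onto its positive part. This is in the spirit of Strassen's theorem \cite{St} and of Picard's reduction of closure problems to network flows \cite{Pi}. We seek the transport plan in product form, by a monotone iteration of the kind that Fortet \cite{Fo} used for Schr\"odinger's system. We then remove a penalty, in a way suggested by the zero-temperature limit for matchings of Bordenave et al.\ \cite{BLS}.

Two things are new. The first is an a priori bound for product-form plans, Lemma \ref{key}, which yields dual attainment with the sharp exponent $2r/(r+1)$. The second is the resulting maximum principle \eqref{intro}. As in the control problem of \cite{Wu}, $h$ and $H$ do not depend on the state. We also require time regularity of both. We show that boundedness of $H$ cannot replace this requirement.

Section \ref{sec2} fixes the notation and proves a projection formula. Section \ref{sec3} solves the Schr\"odinger system. Section \ref{sec4} treats optimal stopping and the dual cone of the increasing processes. Section \ref{sec5} contains the sufficient and necessary maximum principles and the examples showing sharpness.

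\section{Preliminaries}\label{sec2}

Let $T>0$. Let $W$ and $B$ be Brownian motions in $\R^d$ and $\R^m$, where $d,m\ge1$. Let $N$ be a Poisson measure on $[0,T]\times\mathcal E$, $\mathcal E=\R^l\setminus\{0\}$, with L\'evy measure $\nu$, possibly zero, and compensated measure $\tilde N$. We assume that $W,B,N$ are independent and generate the $\sigma$-field of $(\Omega,\F,\PP)$. All $\sigma$-fields are completed. For $s,t\in[0,T]$, put
$$\F_{s,t}=\F_s^W\vee\F_s^N\vee\F^B_{t,T},\qquad \F_t=\F_{t,t},\qquad \G_t=\F_{t,0},\qquad \G^t=\F_{T,t},$$
where $\F^B_{t,T}$ is generated by the increments of $B$ on $[t,T]$. Write $\FF=(\F_t)$. The family $\G_t$ increases, the family $\G^t$ decreases, and $\F_{s,t}\subset\F_u$ for $s\le u\le t$. Right continuity of an augmented L\'evy filtration with an independent initial $\sigma$-field gives $\bigcap_{u>t}\F_{u,t}=\F_t$.

For $s\le t$, independence of the noises shows that $\G_s$ and $\G^t$ are conditionally independent given $\F_{s,t}$. Equivalently,
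\begin{equation}\label{CI}
\E[X|\G^t]=\E[X|\F_{s,t}],\qquad \E[X'|\G_s]=\E[X'|\F_{s,t}]
\end{equation}
for integrable $X$ and $X'$ that are $\G_s$-measurable and $\G^t$-measurable, respectively.

We use the following notation.

$\bullet$\ \ A process $X$ is \emph{adapted} if it is jointly measurable and $X(t)$ is $\F_t$-measurable for every $t$.

$\bullet$\ \ $L^r(\FF,[0,T])$ is the space of adapted processes in $L^r(dt\otimes d\PP)$. Its norm and that of $L^r=L^r(\Omega)$ are both written $\|\cdot\|_r$.

$\bullet$\ \ $\A$ is the cone of increasing c\`adl\`ag adapted processes with $A(0)=0$ and $A(T)\in L^2$.

$\bullet$\ \ $\mathcal T(0,T)$ is the set of random times $\tau$ in $[0,T]$ with $\{\tau\le t\}\in\F_t$ for all $t$.

$\bullet$\ \ For $1<r\le\infty$, we put $\hat r=2r/(r+1)$, with $\hat r=2$ if $r=\infty$. Thus $1<\hat r\le2$ and $\hat r<r$.

$\bullet$\ \ $(\cdot,\cdot)_\nu$ and $\|\cdot\|_\nu$ are the inner product and norm of $L^2(\mathcal E,\nu)$. The constant $C$ may change between occurrences.

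An \emph{It\^o process} with coefficients $(\rho,V,Z,J)$ is a c\`adl\`ag adapted process of the form
\begin{align}\label{ito}
U(t)={}&U(T)+\int_t^T\rho(s)ds+\int_t^TV(s)\dB(s)\notag\\
&-\int_t^TZ(s)dW(s)-\int_t^T\int_{\mathcal E}J(s,e)\tilde N(ds,de),
\end{align}
where $U(T)\in L^2$ and the coefficients are adapted and square integrable, with values in $\R$, $\R^m$, $\R^d$ and $L^2(\mathcal E,\nu)$. The integral against $B$ is a backward It\^o integral.

The usual hypothesis on the coefficients $f(t,\lambda)\in\R$ and $g(t,\lambda)\in\R^m$, where $\lambda=(y,z,j)\in\R\times\R^d\times L^2(\mathcal E,\nu)$, is the following.

\noindent(A2.1) For each $\lambda$, the processes $f(\cdot,\lambda)$ and $g(\cdot,\lambda)$ are adapted and square integrable. The function $f$ is uniformly Lipschitz in $\lambda$, and for some $\alpha<1$,
$$|g(t,\lambda)-g(t,\lambda')|^2\le C|y-y'|^2+\alpha(|z-z'|^2+\|j-j'\|_\nu^2).$$

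\begin{proposition}\label{known}
(i) For two It\^o processes $U$ and $U'$,
\begin{align}\label{prod}
\E[U(t)U'(t)]={}&\E[U(T)U'(T)]\notag\\
&+\E\int_t^T\{U\rho'+U'\rho+V\cdot V'-Z\cdot Z'-(J,J')_\nu\}ds.
\end{align}
(ii) Under (A2.1), for $\xi\in L^2(\F_T)$, equation \eqref{state} with $A=0$ has a unique adapted square integrable solution.\\
(iii) Let $\phi=(\phi_1,\phi_2,\phi_3)(t,p,q)$ take values in $\R\times\R^d\times L^2(\mathcal E,\nu)$, be adapted and square integrable for each $(p,q)\in\R\times\R^m$, and be uniformly Lipschitz. Suppose its increments satisfy $|\Delta\phi_2|^2+\|\Delta\phi_3\|_\nu^2\le C|\Delta p|^2+\alpha'|\Delta q|^2$ with $\alpha'<1$. For each $p(0)\in L^2(\F_0)$, the equation
$$dp=\phi_1dt+\phi_2dW+\int_{\mathcal E}\phi_3\tilde N(dt,de)-q\,\dB$$
has a unique adapted square integrable solution $(p,q)$.
\end{proposition}

These are the jump versions of the basic results of \cite{PP}. For (i) and (ii), see \cite[Propositions 2.2 and 2.3]{ZS}. Part (iii) is the time reversal of \cite[Theorems 2.5 and 3.1]{Xu}, whose Picard iteration is unchanged for random adapted coefficients.

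The next proposition plays the role of the optional projection theorem. Its maximal inequality is that of Cairoli \cite{Ca}.

\begin{proposition}\label{proj}
Let $1<r<\infty$, and let $R$ be a continuous process, not necessarily adapted, with $\sup_t|R(t)|\in L^r$. Then $\E[R(t)|\F_t]$ has a c\`adl\`ag version ${}^oR$, and
$$\Big\|\sup_t|{}^oR(t)|\Big\|_r\le\Big(\frac r{r-1}\Big)^2\Big\|\sup_t|R(t)|\Big\|_r.$$
If $A\ge0$ is increasing, c\`adl\`ag and adapted, with $A(T)\in L^{r/(r-1)}$ and $A(0-)=0$, then
\begin{equation}\label{pf}
\E\int_{[0,T]}{}^oR(t)dA(t)=\E\int_{[0,T]}R(t)dA(t).
\end{equation}
\end{proposition}
\begin{proof}
First let $R(t)=\phi(t)X_1X_2$, where $\phi$ is continuous and deterministic, $X_1$ is bounded and $\F_T$-measurable, and $X_2$ is bounded and $\F_0$-measurable. Then ${}^oR=\phi M_1M_2$, where $M_1(t)=\E[X_1|\F_t^W\vee\F_t^N]$ is c\`adl\`ag and $M_2(t)=\E[X_2|\F^B_{t,T}]$ is continuous. For $s<t$, the increment $A(t)-A(s)$ is $\F_{t,s}$-measurable, so
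$$\E[X_1X_2(A(t)-A(s))]=\E[M_1(t)M_2(s)(A(t)-A(s))].$$
Multiply by $\phi(t)$, sum over a partition and let its mesh tend to zero. This gives \eqref{pf} on $(0,T]$. The atom at zero is covered by the $\F_0$-measurability of $A(0)$.

For a finite sum $R$ of such processes, \eqref{CI} gives
$$|{}^oR(t)|\le\E\Big[\sup_u\E\big[\sup_s|R(s)|\,\big|\,\G^u\big]\,\Big|\,\G_t\Big].$$
Two applications of Doob's inequality prove the maximal inequality. These sums are dense in $L^r(\Omega;C[0,T])$, and all the assertions pass to the limit.
\end{proof}

A random variable $\eta$ is regarded as a constant process, so that ${}^o\eta(t)=\E[\eta|\F_t]$.

\begin{definition}
For $1<r\le\infty$, let $\mathcal D^r$ be the class of c\`adl\`ag processes
$$U(t)=\E\Big[\zeta+\int_t^T\rho(s)ds\,\Big|\,\F_t\Big],\qquad \zeta\in L^{r\wedge2},\quad\rho\in L^r(\FF,[0,T]).$$
We call $\zeta$ a terminal datum and $\rho$ the drift of $U$.
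\end{definition}

The It\^o process \eqref{ito} belongs to $\mathcal D^2$, with $\zeta=U(T)+\int_0^TV\dB$. If $U\in\mathcal D^r$ and $A$ is a bounded process as in Proposition \ref{proj}, then \eqref{pf} and Fubini's theorem give
\begin{equation}\label{ibp}
\E\int_{[0,T]}U(t)dA(t)=\E[U(T)A(T)]+\E\int_0^T\rho(t)A(t)dt.
\end{equation}
For $U\in\mathcal D^2$, this holds for every $A\in\A$.

\section{A Schr\"odinger system for the doubly stochastic $\sigma$-fields}\label{sec3}

In this section the horizon is any $S\ge T$. We set $\F_{s,t}=\F_{s\wedge T,t\wedge T}$, which preserves \eqref{CI} and Proposition \ref{proj}. Fix $1<r\le\infty$ and $\rho\in L^r(\FF,[0,S])$, and put
$$L=S^{1-1/r}\|\rho\|_r,\qquad\langle X,X'\rangle=\E\int_0^SX(t)X'(t)dt.$$
H\"older's inequality gives $\|\int_0^S|\rho|dt\|_{\hat r}\le L$. For nonnegative $a,b\in L^r(\FF,[0,S])$, define
$$\Phi(t)=\int_0^ta(s)ds,\qquad\Psi(t)=\int_t^Sb(s)ds,\qquad Ka={}^o\Phi,\qquad K^*b={}^o\Psi,$$
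$$\Xi(u)=\iint_{0<s<t<u}a(s)b(t)\,ds\,dt,\qquad\Xi=\Xi(S).$$
Then $\langle Ka,b\rangle=\langle a,K^*b\rangle=\E[\Xi]$. One may view $a(s)b(t)$ as a plan that moves mass from time $s$ to a later time $t$. Its adapted marginals are $aK^*b$ and $bKa$, and its total mass on a given path is $\Xi$.

\begin{lemma}\label{key}
If $aK^*b\le\rho^-$ and $bKa\le\rho^+$ almost everywhere, then $\|\Xi\|_{\hat r}\le4L$.
\end{lemma}
\begin{proof}
The hypotheses also hold for $a\wedge n$ and $b\wedge n$. By monotone convergence, we may assume that $a$ and $b$ are bounded. Put $\theta=\hat r-1\in(0,1]$. All double integrals below are over $0<s<t<S$.

Step 1: A pathwise inequality. Write $\Xi^2$ as an integral over two intervals $(s,t)$ and $(s',t')$. The region where they overlap is $s\vee s'<t\wedge t'$. Both this region and the integrand are invariant under exchanging $s$ with $s'$, and under exchanging $t$ with $t'$. Disjoint intervals occur in two symmetric orders. Hence
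$$\Xi^2=4\iint a(s)b(t)\Phi(s)\Psi(t)\,ds\,dt+2\iint a(s)b(t)\Xi(s)\,ds\,dt.$$
For $s<t$, both $\Phi(s)\Psi(t)$ and $\Xi(s)$ are at most $\Xi$. Dividing by $\Xi^{1-\theta}$ on $\{\Xi>0\}$, we obtain $\Xi^{\hat r}\le4I_1+2I_2$, where
$$I_1=\iint a(s)b(t)\{\Phi(s)\Psi(t)\}^\theta ds\,dt,\qquad I_2=\int_0^Sa(s)\Xi(s)^\theta\Psi(s)ds.$$

Step 2: Disjoint intervals. The variable $a(s)\Xi(s)^\theta$ is $\G_s$-measurable, and $\E[\Psi(s)|\G_s]=K^*b(s)$ by \eqref{CI}. Therefore
\begin{equation}\label{I2}
\E[I_2]\le\E\Big[\Xi^\theta\int_0^S\rho^-(s)ds\Big]\le L\|\Xi\|_{\hat r}^\theta.
\end{equation}

Step 3: Overlapping intervals. For $s<t$, let $\bar\Phi=\E[\Phi(s)|\F_{s,t}]$ and $\bar\Psi=\E[\Psi(t)|\F_{s,t}]$. By \eqref{CI},
$$K^*b(s)\ge\E[\Psi(t)|\F_s]=\bar\Psi,\qquad Ka(t)\ge\E[\Phi(s)|\F_t]=\bar\Phi.$$
Set
$$R(s,t)=\frac{\Phi(s)\Psi(t)}{Ka(t)\,K^*b(s)},$$
with $R=0$ where the denominator vanishes. The numerator is almost surely zero there. Conditional independence gives $\E[\Phi(s)\Psi(t)|\F_{s,t}]=\bar\Phi\bar\Psi$, and so $\E[R(s,t)]\le1$. The hypotheses give
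\begin{equation}\label{R}
a(s)b(t)\Phi(s)\Psi(t)\le\rho^-(s)\rho^+(t)R(s,t).
\end{equation}
If $r=\infty$, this proves $\E[I_1]\le L^2/2$. If $r<\infty$, then $\theta/(1-\theta)=(r-1)/2$. By \eqref{R} and H\"older's inequality,
\begin{align*}
\E[I_1]&\le\E\iint\{a(s)b(t)\}^{1-\theta}\{\rho^-(s)\rho^+(t)\}^\theta R(s,t)^\theta ds\,dt\\
&\le\Big(\E\iint a(s)b(t)\{\rho^-(s)\rho^+(t)\}^{(r-1)/2}ds\,dt\Big)^{1-\theta}\Big(\frac{S^2}2\Big)^\theta.
\end{align*}
The arithmetic-geometric mean inequality bounds the last expectation by
$$\tfrac12\langle(\rho^-)^{r-1},aK^*b\rangle+\tfrac12\langle(\rho^+)^{r-1},bKa\rangle\le\tfrac12\|\rho\|_r^r.$$
Since $r(1-\theta)=\hat r$ and $2\theta=\hat r(1-1/r)$, we again obtain $\E[I_1]\le L^{\hat r}/2$.

Together with \eqref{I2}, this shows that the finite number $x=\|\Xi\|_{\hat r}$ satisfies $x^{1+\theta}\le2L^{1+\theta}+2Lx^\theta$. If $x>L$, division by $x^\theta$ gives $x\le4L$.
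\end{proof}

The next theorem is a max-flow min-cut statement. The process $\kappa$ is the part of $\rho^-$ that is not transported, and $\tau$ is the cut.

\begin{theorem}\label{core}
There exist an adapted process $\kappa$ with $0\le\kappa\le\rho^-$, a random variable $\eta$ with $\|\eta\|_{\hat r}\le5L$ and $\E[\eta|\F_T]=0$, and a time $\tau\in\mathcal T(0,S)$, such that
\begin{equation}\label{flow}
\E[\eta|\F_u]\le\E\Big[\int_u^S(\rho+\kappa)dt\,\Big|\,\F_u\Big],\qquad 0\le u\le S,
\end{equation}
and
\begin{equation}\label{cut}
\E\int_\tau^S\rho\,dt\le-\E\int_0^S\kappa\,dt.
\end{equation}
\end{theorem}
\begin{proof}
Step 1: The penalized system. For $\varepsilon\in\{1,1/2,1/3,\dots\}$, we solve
\begin{equation}\label{sys}
a(1+K^*b)=\rho^-,\qquad b(\varepsilon+Ka)=\rho^+.
\end{equation}
Start from $a^0=\rho^-$ and set
$$b^n=\frac{\rho^+}{\varepsilon+Ka^n},\qquad a^{n+1}=\frac{\rho^-}{1+K^*b^n}.$$
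The map $a^n\mapsto a^{n+1}$ preserves order, and $a^1\le a^0$. Thus $a^n$ decreases, while $b^n$ increases and stays below $\rho^+/\varepsilon$. By dominated convergence, the limits $(a_\varepsilon,b_\varepsilon)$ solve \eqref{sys}. The same map is increasing in $\varepsilon$. Hence, as $\varepsilon\downarrow0$, the processes $a_\varepsilon$ decrease to an adapted $\kappa$ with $0\le\kappa\le\rho^-$, and $Ka_\varepsilon\downarrow K\kappa$ almost everywhere.

Step 2: The flow. Form $\Phi,\Psi,\Xi$ from $(a,b)=(a_\varepsilon,b_\varepsilon)$, and put
$$\eta_\varepsilon=\int_0^Sb\,Ka\,dt-\Xi.$$
By \eqref{sys} and Lemma \ref{key}, $\|\eta_\varepsilon\|_{\hat r}\le5L$. For each $u$,
$$\Xi=\int_0^ub(t)\Phi(t)dt+\Phi(u)\Psi(u)+\int_u^Sa(t)\Psi(t)dt.$$
If $t\le u$, then $\F_u\subset\G^t$ and $\E[b(t)\Phi(t)|\G^t]=b(t)Ka(t)$. If $t\ge u$, then $\F_u\subset\G_t$ and $\E[a(t)\Psi(t)|\G_t]=a(t)K^*b(t)$. Consequently,
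$$\E[\eta_\varepsilon|\F_u]=\E\Big[\int_u^S(b\,Ka-a\,K^*b)dt-\Phi(u)\Psi(u)\,\Big|\,\F_u\Big].$$
This vanishes at $u=S$, and $\F_S=\F_T$. By \eqref{sys}, we also have $b\,Ka-a\,K^*b\le\rho+a_\varepsilon$. A weak subsequential limit $\eta$ of $\eta_\varepsilon$ in $L^{\hat r}$ therefore has all the stated properties.

Step 3: The cut. Let $O_t=\{K\kappa(t)>0\}\in\F_t$. For $s<t$, \eqref{CI} gives
$$K\kappa(t)\ge\E\Big[\int_0^s\kappa\,du\,\Big|\,\F_t\Big]=\E[K\kappa(s)|\F_t].$$
A nonnegative variable vanishes almost surely where its conditional expectation vanishes. Hence $O_s\subset O_t$ almost surely. Define
$$\tau=\inf\{u\in\mathbb Q\cap[0,S]:K\kappa(u)>0\}\wedge S.$$
For $t<S$, the event $\{\tau\le t\}$ is almost surely the decreasing limit of $O_u$ as rational $u\downarrow t$. It thus belongs to $\bigcap_{u>t}\F_{u,t}=\F_t$, and $\tau\in\mathcal T(0,S)$. Moreover, $\one_{O_t}=\one_{[\tau,S]}(t)$ almost everywhere.

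Outside $O_t$ we have $\int_0^t\kappa\,ds=0$ almost surely. It follows that $\kappa=0$ almost everywhere on $[0,\tau)$. Since $\rho^-\ge\kappa(1+K^*b_\varepsilon)$, we get
$$\langle\rho^-,\one_{[\tau,S]}\rangle\ge\langle\kappa,1\rangle+\langle K\kappa,b_\varepsilon\rangle
=\langle\kappa,1\rangle+\Big\langle\rho^+,\frac{K\kappa}{\varepsilon+Ka_\varepsilon}\Big\rangle.$$
As $\varepsilon\downarrow0$, the fraction increases to $\one_{[\tau,S]}$. This proves \eqref{cut}.
\end{proof}

\section{Optimal stopping and increasing processes}\label{sec4}

We first apply Theorem \ref{core} to optimal stopping.

\begin{theorem}\label{stop}
Let $1<r\le\infty$, and let $U\in\mathcal D^r$ have terminal datum $\zeta$ and drift $\rho$. Then
\begin{equation}\label{dual}
\min_{\tau\in\mathcal T(0,T)}\E[U(\tau)]=\max\{\E[\chi]:\chi\in L^{\hat r},\ {}^o\chi\le U\},
\end{equation}
and both extrema are attained. There is a maximizer with
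$$\|\chi-\zeta\|_{\hat r}\le6T^{1-1/r}\|\rho\|_r.$$
\end{theorem}
\begin{proof}
If ${}^o\chi\le U$ and $\tau\in\mathcal T(0,T)$, then \eqref{pf} with $A=\one_{[\tau,T]}$ gives $\E[\chi]=\E[{}^o\chi(\tau)]\le\E[U(\tau)]$.

Now take $\kappa,\eta,\tau$ from Theorem \ref{core} with $S=T$, and set $\chi=\zeta+\eta-\int_0^T\kappa\,dt$. The norm bound is immediate, and \eqref{flow} gives ${}^o\chi\le U$. By \eqref{ibp} and \eqref{cut},
$$\E[U(\tau)]=\E[\zeta]+\E\int_\tau^T\rho\,dt\le\E[\chi].$$
Thus $\tau$ and $\chi$ are both optimal.
\end{proof}

We next identify the dual cone of $\A$. For a filtration it consists of the nonnegative processes.

\begin{theorem}\label{cone}
For $U\in\mathcal D^2$, the following are equivalent.\\
(i) $\E\int_0^TU\,dA\ge0$ for every $A\in\A$.\\
(ii) There is $\eta\in L^{4/3}$ with $\E[\eta|\F_T]=0$ and ${}^o\eta\le U$.\\
(iii) There is such an $\eta$ in $L^\mu$ for some $\mu>1$.\\
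In (ii), one can achieve $\|\eta\|_{4/3}\le C(\|\zeta\|_2+\|\rho\|_2)$, where $C$ depends only on $T$.
\end{theorem}
\begin{proof}
Clearly (ii) implies (iii). Assume (iii). By \eqref{pf},
$$\E\int_0^T{}^o\eta\,d(A\wedge n)=\E[\eta\,(A(T)\wedge n)]=0.$$
Hence
\begin{equation}\label{trunc}
\E\int_0^TU\,d(A\wedge n)=\E\int_0^T(U-{}^o\eta)\,d(A\wedge n)\ge0.
\end{equation}
By \eqref{ibp}, the left side tends to $\E\int_0^TU\,dA$. This proves (i).

Assume (i). Testing with a unit jump at $T$ on $\{U(T)<0\}$ shows that $U(T)\ge0$. Extend $\rho$ by $U(T)$ on $(T,T+1]$. Theorem \ref{core}, with $S=T+1$ and $r=2$, gives $\kappa$, $\eta_0$ and $\tau$. For $0<\delta<T$, the process $A(t)=\one_{\{t\ge\tau\vee\delta\}}$, $0\le t\le T$, belongs to $\A$. By (i) and \eqref{ibp},
$$\E\Big[\one_{\{\tau\le T\}}\int_{\tau\vee\delta}^S\rho\,dt\Big]\ge0.$$
Let $\delta\downarrow0$ and use $\rho\ge0$ on $(T,S]$. We obtain $\E\int_\tau^S\rho\,dt\ge0$, so $\kappa=0$ by \eqref{cut}. By \eqref{flow}, the variable $\eta=\eta_0+\zeta-U(T)$ satisfies (ii) and the norm bound.
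\end{proof}

The integral of a nonnegative adapted rate need not be adapted. Its distance from $\A$ is controlled by the dependence of its total mass on $B$.

\begin{corollary}
Let $k\ge0$ be adapted, let $\Pi(t)=\int_0^tk(s)ds$, and assume $\Pi(T)\in L^4$. Put $\delta=\|\Pi(T)-\E[\Pi(T)|\F_T]\|_4$. Then, with $C$ depending only on $T$,
$$\inf_{A\in\A}\E\Big[\int_0^T|A(t)-\Pi(t)|^2dt+|A(T)-\Pi(T)|^2\Big]\le C\delta^2.$$
\end{corollary}
\begin{proof}
Extend all processes to $[0,T+1]$ by their values at $T$. For $t\le T$, \eqref{CI} gives
$$\Pi(t)-{}^o\Pi(t)=\Pi(T)-\E[\Pi(T)|\G^t].$$
Since $\F_T\subset\G^t$, this variable has $L^2$ norm at most $\delta$.

Let $\bar A$ be the projection of ${}^o\Pi$ on the closure of $\A$ in $L^2(\FF,[0,T+1])$, and let $\rho=\bar A-{}^o\Pi$. Then $\langle\rho,\bar A\rangle=0$, and $\langle\rho,A\rangle\ge0$ for $A\in\A$. By \eqref{ibp}, Theorem \ref{cone} applies to $U(t)=\E[\int_t^{T+1}\rho\,ds|\F_t]$. It gives $\eta$ with $\|\eta\|_{4/3}\le C\|\rho\|_2$, and
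$$\|\rho\|_2^2=-\langle\rho,\Pi\rangle=-\E\int_0^TkU\,dt\le-\E[\eta\,\Pi(T)]\le\|\eta\|_{4/3}\,\delta.$$
Thus $\|\rho\|_2\le C\delta$, and the triangle inequality finishes the proof.
\end{proof}

We close this section with a Markovian example. Consider the L\'evy processes in $\R^n$
\begin{align*}
X(t)&=b_0t+\sigma W(t)+\int_0^t\int_{\mathcal E}\gamma(e)\tilde N(ds,de),\\
X'(t)&=b_0't+\sigma'(B(T)-B(T-t)),
\end{align*}
where $\gamma$ is square integrable with respect to $\nu$. Let $P_t,P_t'$ be their semigroups and $\mathcal L,\mathcal L'$ their generators. Put $Q_t\varphi=\min(P_t\varphi,P_t'\varphi)$. The limit in the next corollary is Nisio's formula for the Bellman integral-partial differential equation $\partial_tv=\min(\mathcal Lv,\mathcal L'v)$, $v(0,\cdot)=\varphi$; see \cite{DKN}. Its value is thus that of a linear program under a single probability measure.

\begin{corollary}
Let $\varphi\in C^2(\R^n)$ be bounded with bounded derivatives, and let $U(t)=\varphi(x+X(t)+X'(T-t))$. Then
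$$\lim_{k\to\infty}(Q_{T/k})^k\varphi(x)=\min_{\tau\in\mathcal T(0,T)}\E[U(\tau)]=\max\{\E[\chi]:\chi\in L^2,\ {}^o\chi\le U\}.$$
\end{corollary}
\begin{proof}
By the doubly stochastic It\^o formula \cite{PP,Xu}, $U$ is an It\^o process with the bounded drift $\rho(t)=(\mathcal L'-\mathcal L)\varphi(x+X(t)+X'(T-t))$. Theorem \ref{stop} with $r=\infty$ gives the second equality.

For the first, we use the classical argument for stopping points \cite{KS,MV,Wa}. If $s\le t$ and the events $\Gamma\in\G_s$, $\Gamma'\in\G^t$ are disjoint, then conditional independence shows that $\{\PP(\Gamma|\F_{s,t})>0\}$ separates them: it contains $\Gamma$ and misses $\Gamma'$, almost surely.

Let $t_i=iT/k$. Let $\mathcal T_{i,j}\subset\mathcal T(0,T)$ consist of the times with values in $\{t_i,\dots,t_j\}$ such that $\{\tau\le t_\ell\}\in\F_{t_\ell,t_{\ell+1}}$ for $i\le\ell<j$. Given $\tau\in\mathcal T(0,T)$, separate $\{\tau\le t_\ell\}$ from $\{\tau>t_{\ell+1}\}$ for each $\ell<k$. The separating events increase with $\ell$ and define an element of $\mathcal T_{0,k}$ within $T/k$ of $\tau$. By \eqref{ibp}, the expected cost changes by at most $\|\rho\|_\infty T/k$.

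For $\tau\in\mathcal T_{i,j}$ with $i<j$, separate $\{\tau=t_i\}$ from $\{\tau=t_j\}$. This shows that $\tau$ is obtained by pasting $\tau\wedge t_{j-1}\in\mathcal T_{i,j-1}$ and $\tau\vee t_{i+1}\in\mathcal T_{i+1,j}$ along an event of $\F_{t_i,t_j}$. Conversely, every such pasting of elements of these two classes belongs to $\mathcal T_{i,j}$. Induction on $j-i$ gives
$$\min_{\tau\in\mathcal T_{i,j}}\E[U(\tau)|\F_{t_i,t_j}]=(Q_{T/k})^{j-i}\varphi(x+X(t_i)+X'(T-t_j)).$$
Take $i=0$ and $j=k$, and let $k\to\infty$.
\end{proof}

\section{Singular stochastic optimal control}\label{sec5}

We now minimize \eqref{cost} over $\A$, subject to \eqref{state}. Our assumptions are as follows.

\noindent(A5.1) $\xi\in L^2(\F_T)$. The functions $f,g$ satisfy (A2.1) and are continuously Fr\'echet differentiable in $\lambda$.

\noindent(A5.2) $F(\cdot,y)$ is adapted, $G(y)$ is $\F_0$-measurable, and both are continuously differentiable in $y$ and integrable at $y=0$. For some square integrable $F_0$ and $G_0$,
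$$|F_y(t,y)|\le F_0(t)+C|y|,\qquad|G_y(y)|\le G_0+C|y|.$$

\noindent(A5.3) $h(t)=h(0)+\int_0^t\dot h(s)ds$, where $h$ and $\dot h$ are bounded and adapted, and $H\in\mathcal D^2$.

For instance, (A5.3) holds if $h$ is a deterministic Lipschitz function and $H$ is an It\^o process.

For $A\in\A$, the substitution $\tilde Y=Y+hA$ turns \eqref{state} into an equation without singular term. Its terminal value is $\xi+h(T)A(T)$, and its coefficients are
$$f(t,y-h(t)A(t),z,j)-\dot h(t)A(t),\qquad g(t,y-h(t)A(t),z,j).$$
By Proposition \ref{known}(ii), the state $\Lambda$ exists and is unique, and $\mathcal J(A)$ is finite.

Define the Hamiltonian by
$$\Ham(t,\lambda,p,q)=F(t,y)+pf(t,\lambda)+q\cdot g(t,\lambda).$$
Fix $A^*\in\A$, with state $\Lambda^*=(Y^*,Z^*,J^*)$. The adjoint equation is
\begin{equation}\label{adj}
\left\{\begin{array}{l}
dp(t)=\Ham_y^*(t)dt+\Ham_z^*(t)dW(t)+\int_{\mathcal E}\Ham_j^*(t,e)\tilde N(dt,de)-q(t)\dB(t),\\[3pt]
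p(0)=G_y(Y^*(0)),
\end{array}\right.
\end{equation}
where a star indicates evaluation at $(t,\Lambda^*(t),p(t),q(t))$. Our $p$ has the opposite sign to that of \cite{Wu}. The derivative of $g$ in $(z,j)$ has operator norm at most $\sqrt\alpha$, so
$$|\Ham_z|^2+\|\Ham_j\|_\nu^2\le Cp^2+\tfrac{1+\alpha}2|q|^2.$$
Since \eqref{adj} is linear, Proposition \ref{known}(iii) gives a unique solution.

The process $h$ is adapted to both $(\G_t)$ and $(\G^t)$. Integration by parts in each of these shows that $hp$ is an It\^o process with drift $\rho=-\dot hp-h\Ham_y^*$. Thus the marginal cost
$$U=H+hp$$
belongs to $\mathcal D^2$. We always use its c\`adl\`ag version. This accounts for simultaneous jumps of $A$ and $N$, so no separate jump condition is needed.

\begin{definition}\label{mult}
A multiplier for $A^*$ is a random variable $\eta\in\bigcup_{\mu>1}L^\mu$ with $\E[\eta|\F_T]=0$ such that, almost surely,
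\begin{align}
&H(t)+h(t)p(t)\ge{}^o\eta(t),\qquad0\le t\le T,\label{mp1}\\
&\int_0^T\{H(t)+h(t)p(t)-{}^o\eta(t)\}dA^*(t)=0.\label{mp2}
\end{align}
\end{definition}

For another control $A\in\A$, write $\delta A=A-A^*$, $\delta\Lambda=\Lambda-\Lambda^*$, $\delta f=f(\cdot,\Lambda)-f(\cdot,\Lambda^*)$, and so on. We omit the arguments $t,p(t),q(t)$ of $\Ham$.

\begin{lemma}\label{expand}
For every $A\in\A$,
$$\mathcal J(A)-\mathcal J(A^*)=\E\int_0^TU\,d(A-A^*)+\mathcal R(A),$$
where
\begin{align*}
\mathcal R(A)={}&\E\int_0^T\{\Ham(\Lambda)-\Ham(\Lambda^*)-\Ham_\lambda^*\delta\Lambda\}dt\\
&+\E[G(Y(0))-G(Y^*(0))-G_y(Y^*(0))\delta Y(0)].
\end{align*}
Moreover, $\mathcal R(A^*+\varepsilon(A-A^*))=o(\varepsilon)$ as $\varepsilon\downarrow0$.
\end{lemma}
\begin{proof}
The process $\tilde Y=\delta Y+h\,\delta A$ is an It\^o process with coefficients $(\delta f-\dot h\,\delta A,\delta g,\delta Z,\delta J)$. It satisfies $\tilde Y(0)=\delta Y(0)$ and $\tilde Y(T)=h(T)\delta A(T)$. Formula \eqref{prod}, applied to $p\tilde Y$, gives
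\begin{align*}
\E[G_y(Y^*(0))\delta Y(0)]={}&\E[h(T)p(T)\delta A(T)]-\E\int_0^T(\dot hp+h\Ham_y^*)\delta A\,dt\\
&+\E\int_0^T\{p\,\delta f+q\cdot\delta g-\Ham_\lambda^*\delta\Lambda\}dt.
\end{align*}
By \eqref{ibp}, the first two terms on the right add up to $\E\int_0^Thp\,d(\delta A)$. Substitution in \eqref{cost} proves the identity.

Formula \eqref{prod} for $\tilde Y^2$, assumption (A2.1) and Gronwall's lemma give
$$\|\delta\Lambda\|_2+\|\delta Y(0)\|_2\le C\Big\|\sup_t|\delta A(t)|\Big\|_2.$$
For the control $A^*+\varepsilon(A-A^*)$, the right side is $O(\varepsilon)$. The corresponding remainder is therefore bounded in absolute value by
\begin{align*}
C\varepsilon\int_0^1\Big\{&\|\Ham_\lambda(\Lambda^*+u\,\delta\Lambda)-\Ham_\lambda(\Lambda^*)\|_2\\
&+\|G_y(Y^*(0)+u\,\delta Y(0))-G_y(Y^*(0))\|_2\Big\}du.
\end{align*}
Both differences tend to zero in measure. They are dominated by $C(F_0+|Y^*|+|p|+|q|+|\delta Y|)$ and $C(G_0+|Y^*(0)|+|\delta Y(0)|)$, respectively. These bounds converge in $L^2$ as $\varepsilon\downarrow0$, so the integral tends to zero.
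\end{proof}

\subsection{Sufficient Maximum Principle}

\begin{theorem}\label{suff}
Assume (A5.1)--(A5.3). Suppose that $G$ is convex almost surely, and that $\lambda\mapsto\Ham(t,\lambda,p(t),q(t))$ is convex almost everywhere. If $A^*\in\A$ has a multiplier, then it is optimal in $\A$.
\end{theorem}
\begin{proof}
By \eqref{mp1} and Theorem \ref{cone}, $\E\int_0^TU\,dA\ge0$ for all $A\in\A$. Since $d(A^*\wedge n)\le dA^*$, conditions \eqref{mp1}, \eqref{mp2} and identity \eqref{trunc} give $\E\int_0^TU\,d(A^*\wedge n)=0$. Letting $n\to\infty$, we get $\E\int_0^TU\,dA^*=0$. Convexity gives $\mathcal R(A)\ge0$, and Lemma \ref{expand} yields $\mathcal J(A)\ge\mathcal J(A^*)$.
\end{proof}

\subsection{Necessary Maximum Principle}

The following is our main result. It requires no convexity.

\begin{theorem}\label{nec}
Assume (A5.1)--(A5.3). Every control that is optimal in $\A$ has a multiplier in $L^{4/3}$.
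\end{theorem}
\begin{proof}
The set $\A$ is convex, so Lemma \ref{expand} gives $\E\int_0^TU\,d(A-A^*)\ge0$ for all $A\in\A$. Choosing $A=0$ and $A=2A^*$, we find
$$\E\int_0^TU\,dA^*=0,\qquad\E\int_0^TU\,dA\ge0\quad\mbox{for all }A\in\A.$$
Theorem \ref{cone} provides $\eta\in L^{4/3}$ with $\E[\eta|\F_T]=0$ that satisfies \eqref{mp1}.

The processes $A^*\wedge n$ and $(A^*-n)^+$ belong to $\A$, and their sum is $A^*$. Hence $\E\int_0^TU\,d(A^*\wedge n)=0$. By \eqref{trunc}, the nonnegative variable $\int_0^T(U-{}^o\eta)\,d(A^*\wedge n)$ vanishes almost surely. This proves \eqref{mp2} on $\{A^*(T)\le n\}$, for every $n$.
\end{proof}

\subsection{Sharpness}

Both constructions in this subsection use the variable
$$\epsilon=\exp(-|W(T/6)|^4).$$
It takes values in $(0,1]$, and $\E[\epsilon^{-x}]=\infty$ for every $x>0$. A uniform variable is one with the uniform law on $[0,1]$.

\begin{theorem}\label{sharp}
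(i) For every $1<r\le\infty$, there is $U\in\mathcal D^r$ such that each maximizer $\chi$ in \eqref{dual} satisfies $\E[\chi|\F_{T/2}]\notin L^\mu$ for all $\mu>\hat r$.\\
(ii) There is $\beta\in L^2(\FF,[0,T])$ with the following property. For $\xi=0$, $f=g=0$, $h=1$ and
$$\mathcal J(A)=\E\Big[\frac12\int_0^T(Y(t)+\beta(t))^2dt+\frac12(Y(0)-1)^2+A(T)\Big],$$
the control $A^*=0$ is optimal, and none of its multipliers belongs to $L^\mu$ for any $\mu>4/3$.
\end{theorem}
\begin{proof}
Step 1: Construction. Put $\delta=T/6$ and $t_i=i\delta$. Let $w$, $v$ and $v'$ be uniform variables that are functions of $W(t_3)-W(t_2)$, $B(t_4)-B(t_3)$ and $B(t_6)-B(t_5)$, respectively. Define
$$\Gamma=\{v\le\epsilon\},\qquad\Gamma'=\{(w+v')\bmod1\le\epsilon\},\qquad c=\epsilon^{-1/r},$$
with $c=1$ if $r=\infty$, and
$$\beta(t)=c\,\one_\Gamma\one_{[t_1,t_2]}(t)-c\,\one_{\Gamma'}\one_{[t_4,t_5]}(t),\qquad U(t)=\E\Big[\int_0^t\beta\,ds\,\Big|\,\F_t\Big].$$
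The process $\beta$ is adapted. Given $\epsilon$, the events $\Gamma$ and $\Gamma'$ are independent, each with probability $\epsilon$. Thus $\beta\in L^r(\FF,[0,T])$, and $U\in\mathcal D^r$ with drift $-\beta$. Both events also have conditional probability $\epsilon$ given $\F_T$, so $U(T)=0$.

Let $A\ge0$ be bounded, increasing, c\`adl\`ag and adapted. For $s\in[t_1,t_2]$ and $t\in[t_4,t_5]$, we have $\PP(\Gamma'|\F_s)=\PP(\Gamma|\F_t)=\epsilon$. Therefore
\begin{equation}\label{compare}
\E[cA(s)\one_\Gamma]=\E\Big[\frac c\epsilon A(s)\one_{\Gamma\cap\Gamma'}\Big]\le\E\Big[\frac c\epsilon A(t)\one_{\Gamma\cap\Gamma'}\Big]=\E[cA(t)\one_{\Gamma'}].
\end{equation}
By \eqref{ibp}, $\E\int_{[0,T]}U\,dA\ge0$. In particular, the value in \eqref{dual} is zero, and it is attained at $\tau=T$.

Step 2: Concentration. Let $\chi$ be integrable, with $\E[\chi]=0$, and suppose that $D(t)=U(t)-\E[\chi|\F_t]\ge0$ for all $t$. For $s\le t$,
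\begin{equation}\label{balance}
\E[D(t)-D(s)|\F_{s,t}]=\E\Big[\int_s^t\beta\,du\,\Big|\,\F_{s,t}\Big].
\end{equation}
The nonnegative variables $D(t_1)$ and $D(t_5)$ have mean zero, so they vanish. By \eqref{balance},
$$\E[D(t_3)|\F_{t_1,t_3}]=\delta c\,\one_\Gamma,\qquad\E[D(t_3)|\F_{t_3,t_5}]=\delta c\,\one_{\Gamma'}.$$
Hence $D(t_3)$ vanishes outside $\Gamma\cap\Gamma'$. Given $\epsilon$, this event has probability $\epsilon^2$, and $D(t_3)$ has mean $\delta c\epsilon$. For $1<\mu<\infty$, H\"older's inequality gives
$$\E[D(t_3)^\mu|\epsilon]\ge(\delta c\epsilon)^\mu\epsilon^{-2(\mu-1)}=\delta^\mu\epsilon^{2(1-\mu/\hat r)}.$$
So $D(t_3)\notin L^\mu$ for $\mu>\hat r$. Since $U(t_3)\in L^r$ and $r>\hat r$, the same holds for $\E[\chi|\F_{t_3}]$. This proves (i).

Step 3: The control problem. Take the above $\beta$ with $r=2$. For $A^*=0$ we have $Y^*=0$, and \eqref{adj} gives $p=-1+U$. The marginal cost $1+p$ is thus the process $U$ of Step 1. By Step 1 and truncation, it satisfies Theorem \ref{cone}(i). Therefore $A^*$ has a multiplier, and it is optimal by Theorem \ref{suff}. Step 2 applies to each of its multipliers, which proves (ii).
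\end{proof}

\begin{remark}
One might try to correct the maximum principle by a second adjoint equation, namely \eqref{ito} with zero drift and zero terminal value. Its solution is ${}^o\eta$ with $\eta=\int_0^TV\dB\in L^2$. By Theorem \ref{sharp}(ii), no such equation with square integrable coefficients suffices in general.
\end{remark}

Finally, we show that the hypothesis $H\in\mathcal D^2$ cannot be replaced by boundedness.

\begin{proposition}
There is a bounded c\`adl\`ag adapted process $H$ such that, for $\xi=f=g=h=F=G=0$, the control $A^*=0$ is optimal in $\A$ and has no multiplier in any $L^\mu$, $\mu>1$.
\end{proposition}
\begin{proof}
For $k\ge1$, let $s_k=(1-2^{-k})T/2$ and $s_k'=T-s_k$. Let $w_k$ and $v_k$ be uniform variables that are functions of $W(s_{2k+1})-W(s_{2k})$ and $B(s_{2k}')-B(s_{2k+1}')$, respectively. Set
$$i=\min\{k:w_k\le\epsilon\},\qquad j=\min\{k:v_k\le\epsilon\}.$$
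Given $\epsilon$, these are independent geometric variables with the same law. Let $\phi_k$ and $\phi_k'$ be the uniform probability densities on $[s_{2k-1},s_{2k}]$ and $[s_{2k}',s_{2k-1}']$. Define
$$\beta=\sum_{k\ge1}\big(\phi_k\one_{\{j=k\le i\}}-\phi_k'\one_{\{i=k\le j\}}\big),\qquad H(t)=-\E\Big[\int_t^T\beta\,ds\,\Big|\,\F_t\Big].$$
Then $\beta$ is adapted and $|\int_t^T\beta\,ds|\le1$. By Proposition \ref{proj}, $H$ has a bounded c\`adl\`ag version, and $\mathcal J(A)=-\E\int_0^T\beta A\,dt$.

If $s$ and $t$ lie in the supports of $\phi_k$ and $\phi_k'$, then $w_k$ is independent of $\F_s$, and $v_k$ is independent of $\F_t$. As in \eqref{compare},
\begin{align*}
\E[A(s)\one_{\{j=k\le i\}}]&=\E[\epsilon^{-1}A(s)\one_{\{i=j=k\}}]\\
&\le\E[\epsilon^{-1}A(t)\one_{\{i=j=k\}}]=\E[A(t)\one_{\{i=k\le j\}}].
\end{align*}
Hence $\mathcal J(A)\ge0$, and $A^*=0$ is optimal.

Here $p=0$. Suppose that $\eta$ is a multiplier, and let $D=H-{}^o\eta\ge0$. Relation \eqref{balance} holds again. The variables $D(s_1)$ and $D(T)$ have mean zero, so they vanish. Test \eqref{balance} on $[s_1,s_{2k-1}]$ with the event $\{j=k\}$, on which $\beta=0$ during that interval. This gives $D(s_{2k-1})=0$ on $\{j=k\}$. Next test it on $[s_{2k-1},T/2]$ with $\{j=k>i\}$. This gives $D(T/2)=0$ on that event. Thus $D(T/2)=0$ on $\{j>i\}$. The symmetric argument, starting from $T$, gives $D(T/2)=0$ on $\{i>j\}$.

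On the other hand, \eqref{balance} gives $\E[D(T/2)|\epsilon]=\PP(j\le i|\epsilon)\ge1/2$, while $\PP(i=j|\epsilon)=\epsilon/(2-\epsilon)\le\epsilon$. Therefore
$$\E[D(T/2)^\mu|\epsilon]\ge2^{-\mu}\epsilon^{1-\mu},$$
which is not integrable for any $\mu>1$. Since $H$ is bounded, this contradicts the integrability of $\eta$.
\end{proof}

\end{document}
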